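# Neural integrator with shared noise - a freezing transition in the sandpile model.

Claude

*Autonomous unpublished manuscript*

**Abstract**

**We study the sandpile model of the neural integrator, a continuum of bistable neurons with different hysteresis widths and tuned all-to-all feedback, when white noise is added to the current that the neurons share. The model is translation invariant, so one expects the stored value to diffuse. We prove that it need not. For a class of broad width distributions with finite variance, including the lognormal, the network has two phases. At high noise the memory error grows as $\sqrt t$, and the rate of integration of a weak input is of the order of its amplitude. At low noise the error grows only as $\log t$, and the rate is smaller than any power of the amplitude. This frozen phase is absent if the widths exceeding a level $y$ do so on average by $o(\log y)$. For the exponential distribution of the original model it is absent, but the gain for weak inputs is doubly exponentially small in the inverse noise intensity. The proofs rest on closed equations for the recoil of the current, valid for any width distribution with finite mean.**

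## Introduction

A neural integrator stores a continuous quantity, such as eye position, in persistent activity. Positive feedback can sustain this activity if its strength is finely tuned [2]. Bistable neurons or dendrites relax the tuning requirement, at the price of a threshold below which inputs are ignored [3-5].

Nikitchenko and Koulakov [1] let the hysteresis width vary from cell to cell. In their sandpile model the current recoils after each saccade, which accounts for the reversed hysteresis recorded in the goldfish [6]. They treated noise by giving all bistable units a single switching time, and found that the tuned network then integrates arbitrarily weak inputs. They left open what happens when the switching rates depend on the width of a neuron and on its distance from threshold. They expected that unreliable neurons with small hysteresis would let weak inputs through.

Behind this question lies a more general one. In a translation-invariant memory, noise normally makes the stored value diffuse [7, 8]. Dividing the attractor into wells reduces the diffusion constant but leaves it positive [9]. Can hysteresis do qualitatively better?

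We answer both questions for noise in the shared current. Such noise produces width-dependent and state-dependent switching with no further assumptions. The population is then a Preisach operator [10] inside a noisy feedback loop. Preisach operators driven by a prescribed random signal have been studied in detail [11-13]. Here the signal depends on the memory it has written, and we know of no earlier long-time theory for this case.

We obtain three results. First, the statistics of the recoil satisfy closed equations. These extend the drawdown formulas of Taylor [14] and Lehoczky [15] from Markov diffusions to a process with infinite-dimensional memory. Second, for broad width distributions, defined below, the network diffuses at high noise and freezes at low noise. In the frozen phase the error grows logarithmically, even if the widths have finite moments of all orders. Finally, we locate the boundary between distributions that freeze and those that do not. It lies at tails of the form $\exp(-y/\log y)$, just beyond the exponential ensemble of Ref. [1]. The response to weak inputs is therefore decided by the neurons with the *largest* hysteresis.

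## Model

A neuron with parameters $(\Delta,\theta)$ turns ON when the shared current $I$ reaches $\theta+\Delta$, and OFF when it falls to $\theta-\Delta$. The positions $\theta$ are spread uniformly over the line. The half-widths $\Delta$ have a probability distribution $\rho$ with finite positive mean.

Among neurons of half-width $\Delta$, those with $\theta$ below an edge $p_\Delta$ are ON. The edge rests while $|p_\Delta-I|<\Delta$. Otherwise $I$ pushes it so that $|p_\Delta-I|\le\Delta$. We call $b(\Delta)=p_\Delta-I$ the *profile*. Any 1-Lipschitz function with $b(0)=0$ may serve as the initial profile. Large ON and OFF saccades produce the *rising* profile $b=-\Delta$ and the *falling* profile $b=\Delta$.

At perfect tuning the recurrent current is $\int p_\Delta\,d\rho$. We use a first-order synapse, as in Eq. (29) of Ref. [1]. Time is measured in units of the synaptic time constant, and current in units of the mean half-width, so that $\langle\Delta\rangle=1$. Then

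$$dI=\Big(u(t)+\int b\,d\rho\Big)dt+\sqrt{2/\beta}\,dW. \qquad (1)$$

Here $u$ is the external input, $W$ is a standard Brownian motion, and $1/\beta$ is the noise intensity. Without noise the threshold for integration is $|u|=1$ for every $\rho$.

The map $I\mapsto p_\Delta$ is the play operator. We use two of its standard properties [10]. The profile remains 1-Lipschitz with $b(0)=0$, and for two continuous currents

$$p_\Delta(t)-p'_\Delta(t)\le\max\Big\{p_\Delta(0)-p'_\Delta(0),\ \max_{s\le t}\,[I(s)-I'(s)]\Big\}. \qquad (2)$$

For bounded inputs the drift in (1) is thus bounded and Lipschitz in the path, and the solution exists and is unique. For constant $u$ the pair $(I,b)$ is a strong Markov process. The model is invariant under shifts of $I$ and under reversal of all signs.

We describe the full widths $2\Delta$ by

$$S(y)=\rho(2\Delta>y),\qquad R(y)=\int(2\Delta-y)_+\,d\rho,\qquad G(y)=2-R(y). \qquad (3)$$

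Thus $R'=-S$, $R$ is convex, $R(0)=2$, $G(y)\le y$, and $\int_0^\infty R=2\langle\Delta^2\rangle$.

- We call $\rho$ **broad** if $S(y)=\exp(-\int_0^y\gamma)$ with $\sup_y\gamma(y)\log(e+y)<\infty$ and $\liminf_{y\to\infty}y\gamma(y)>2$. Broad distributions have finite variance. Examples are the lognormal laws and the power laws $S=(1+y/y_1)^{-n}$ with $n>2$.
- We call $\rho$ **narrow** if its support is bounded, or if the mean excess $R(y)/S(y)$ is $o(\log y)$. The exponential and half-Gaussian laws are narrow.

The family $\gamma\propto\log^{-s}(e+y)$ is broad for $s\ge1$ and narrow for $s<1$.

## Results

The memory error is $D(t)=\max_{s\le t}|I(s)-I(0)|$. For a constant input, the rate of integration is $v(u)=\lim I(t)/t$, starting from the rising profile. The limit exists (Section 1.1). The positive constants $c,C,\beta_0,y_0$ depend only on $\rho$, and $c,C$ may change from line to line.

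**Theorem 1 (frozen phase).** *Let $\rho$ be broad and $\beta\ge\beta_0$.*

*(a) For every $y\ge y_0$, every initial profile and every adapted input with $|u(t)|\le R(y)$,*

$$P\big(D(e^{c\beta y})>y+x\big)\le 2e^{1-c\beta x},\qquad x\ge0. \qquad (4)$$

*(b) For $u=0$ and every initial profile, the lower and upper limits of $D(t)/\log t$ as $t\to\infty$ lie in $[c/\beta,\,C/\beta]$ almost surely.*

*(c) For every $y\ge y_0$, $\ e^{-C\beta y}\le v(R(y))\le e^{-c\beta y}$.*

**Theorem 2 (mobile phase).** *Suppose that $\beta\langle\Delta^2\rangle<1$, or that $\rho$ is narrow and $\beta$ is arbitrary. Then the lower and upper limits of $v(u)/u$ as $u\downarrow0$ are positive and finite. So are those of $E\,D(t)/\sqrt t$ as $t\to\infty$, for $u=0$ and every initial profile.*

**Theorem 3 (exponential ensemble).** *Let $d\rho=e^{-\Delta}d\Delta$ and $\beta\ge\beta_0$. The four limits in Theorem 2 lie between $\exp(-e^{C\beta})$ and $\exp(-e^{c\beta})$. Parts (a) and (c) of Theorem 1 hold for $y_0\le y\le e^{c\beta}$.*

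Every broad ensemble therefore has both phases. Since $\log R(y)=o(y)$ for such an ensemble, in the frozen phase $v(u)$ vanishes faster than any power of $u$.

For comparison, suppose all neurons have $\Delta=1$. Then $b(1)$ is a reflected Ornstein-Uhlenbeck process, and its stationary density gives

$$\lim_{u\to0}\frac{v(u)}u=\frac{2e^{-\beta/2}}{\int_{-1}^1e^{-\beta x^2/2}dx}.$$

This is the ordinary Arrhenius behavior.

## 1. Statistics of the recoil

### 1.1 Comparison of trajectories.

The first lemma is a form of the no-passing rule [17].

**Lemma 1.** *Let $I,I'$ be driven by the same noise, with $I(0)\le I'(0)$. Suppose that for all $t$*

$$u'(t)-u(t)\ge\int\big(p_\Delta(0)-p'_\Delta(0)\big)_+\,d\rho .$$

*Then $I(t)\le I'(t)$ for all $t$.*

*Proof.* Put $X=I-I'$ and $\bar X(t)=\max_{s\le t}X(s)_+$. By (1) and (2), $\dot X\le\bar X-X$. Hence $\bar X(t)\le(1-e^{-t})\bar X(t)$, so $\bar X=0$. ∎

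In particular, for constant $u$, restarting from the rising profile can only lower the future displacement. The displacement is thus superadditive. By Kingman's theorem [19], $I(t)/t$ converges to a constant $v(u)$ almost surely and in mean. The Markov property also gives

$$v(u)\le K/t\quad\text{if } E\,D(t)\le K \text{ for all initial profiles.} \qquad (5)$$

### 1.2 Closed equations.

Start from the rising profile, with $I(0)=0$ and constant $u\in\mathbb R$. Let $M$ be the running maximum of $I$, and call $M-I$ the *recoil*. Let $T_y$ be the first time the recoil equals $y$, and $H_x$ the first time $I=x$.

Whenever $I=M$ the profile is rising again. Up to time $T_y$, the edges with $2\Delta\ge y$ sit at $M-\Delta$. At time $T_y$ the profile is the wedge

$$b(\Delta)=\min(\Delta,\,y-\Delta)=\Delta-(2\Delta-y)_+ . \qquad (6)$$

Up to $T_y$ the drift therefore lies in $[u-1,\ u-1+G(y)]$.

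Fix $\lambda\ge0$. Because the process regenerates at each maximum, we can define functions $k,h,g$ of $(u,y)$ by

$$E[e^{-\lambda H_x};H_x<T_y]=e^{-kx},\qquad h=k\,Ee^{-\lambda T_y},\qquad g=k-h. \qquad (7)$$

At $\lambda=0$ the functions $h$ and $k$ coincide, and we denote them by $a$. Thus $M(T_y)$ is exponentially distributed with rate $a$. We also put $\varphi=a\,ET_y$.

The *partner* of $u$ at scale $y$ is the input

$$u^*=R(y)-u ,$$

and $f^*$ stands for $f(u^*,y)$. Finally, let $\psi(z,y)=z/(1-e^{-zy})$.

**Proposition 1.** *For every $\rho$, the functions above are continuous and satisfy*

$$\partial_yh=-h\,k^*,\qquad \partial_yk=-h\,h^*, \qquad (8)$$

$$\partial_ya=-a\,a^*,\qquad \partial_yg=h\,g^*,\qquad \partial_y\varphi=a\,\varphi^* . \qquad (9)$$

*Moreover*

$$h\le a\le k,\qquad g\le\lambda\varphi,\qquad g/\lambda\to\varphi\ \text{ locally uniformly as }\lambda\to0, \qquad (10)$$

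$$\psi\big(\beta(1-u-G(y)),y\big)\le a(u,y)\le\psi\big(\beta(1-u),y\big). \qquad (11)$$

*As $y\to0$, locally uniformly in $u$,*

$$a=1/y+\beta(1-u)/2+O(y),\qquad \varphi\sim\beta y/2 . \qquad (12)$$

The proof is in Appendix A. The reason for closure is that the wedge (6) acts, for a short time, like the falling profile with its input shifted by $-R(y)$.

Note that $g$ and $\varphi$ increase with $y$, and that $h\ge a-g$. The function $g$ controls the error from every initial state.

**Lemma 2.** *Let the input be adapted, with $|u(s)|\le u_0$, and let $u_1\ge u_0+R(y)$. Suppose that $g(u_1,y')\ge\kappa$ at $\lambda=1/t$ for some $y'$. Then for every initial profile*

$$P(D(t)>y+x)\le2e^{1-\kappa x}.$$

*Proof.* Let $I(0)=0$. Let $I'$ start at $y$ from the rising profile, with input $u_1$. Then $p_\Delta(0)-p'_\Delta(0)\le2\Delta-y$, so $I\le I'$ by Lemma 1.

For $z\ge y'$ we have $k(u_1,z)\ge g(u_1,z)\ge\kappa$. Letting $z\to\infty$ in (7) shows that $I'-y$ has $Ee^{-H_x/t}\le e^{-\kappa x}$. Hence $P(H_x\le t)\le e^{1-\kappa x}$. Downward displacements are bounded by symmetry. ∎

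### 1.3 Bounds on a window of inputs.

For $\eta\ge0$, the *window* $[-\eta,\,R(y)+\eta]$ shrinks with $y$ and contains the partner of each of its points. Define

$$A(y)=a(-\eta,y),\qquad B(y)=a(R(y)+\eta,y),\qquad Q(y)=\exp\int_0^y(A-B).$$

By (9), $A'=-AB$. By (11) and the identity $\psi(z,y)-\psi(-z,y)=z$, we have $A-B\le\beta(1+\eta)$.

**Lemma 3.** *The function $a$ is strictly decreasing in $u$. For $u<u'$ in the window,*

$$\frac{\beta}{2A}\le\frac{\log a(u,y)-\log a(u',y)}{u'-u}\le\frac{\beta Q}{2A},\qquad \frac{\beta}{2A}\le\varphi(u,y)\le\frac{\beta Q}{2A}. \qquad (13)$$

*The bounds on $\varphi$ hold at every point of the window. Furthermore,*

$$Q/A=\int_0^yQ,\qquad 1/y\le A\le Q/y, \qquad (14)$$

$$\frac1{Q(y)}\ge\frac1{Q(Y)}-\frac\beta2\int_Y^y(R+2\eta),\qquad 0\le Y\le y. \qquad (15)$$

*Proof.* Fix the spacing $s=u'-u$, and put $d(u,u')=\log a(u,y)-\log a(u',y)$. By (9),

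$$\partial_yd(u,u')=a(u'^*,y)-a(u^*,y)=\tilde a\,d(u'^*,u^*).$$

Here $\tilde a$ is the logarithmic mean of the two values of $a$. The pair $(u'^*,u^*)$ lies in the window and has spacing $s$.

By (12), $d=\beta sy/2+O(y^2)$ is positive throughout the window for small $y$. While it remains so, each $d(u,u')$ increases. There is therefore no first scale at which one of them vanishes. Since $\eta$ and $s$ are arbitrary, $a$ is strictly decreasing in $u$, and so $B\le\tilde a\le A$.

Apply Gronwall's inequality on $[y_1,y]$ to the maximum and the minimum of $d$ over the window. The maximum grows by a factor of at most $\exp\int A$. The minimum grows by at least $\exp\int B=A(y_1)/A(y)$. As $y_1\to0$, $A(y_1)d\to\beta s/2$ uniformly. This proves the first part of (13). The same argument applies to $\partial_y\varphi=a\varphi^*$, since $A\varphi\to\beta/2$.

Direct differentiation gives $(Q/A)'=Q$. As $Q$ is nondecreasing and $Q(0)=1$, (14) follows. Finally, by (13),

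$$Q'/Q=A-B\le A\log(A/B)\le\tfrac12\beta Q\,(R+2\eta),$$

which integrates to (15). ∎

**Lemma 4.** *If $u>0$ and $\eta=u-R(y)\ge0$, then*

$$v(u)\ge\frac{2}{\beta y\,Q(y)}\tanh\frac{\beta y\,(2u-R(y))}{4}. \qquad (16)$$

*Proof.* Consider the process with drift $u-R(y)/2+\int b(\min(\Delta,y/2))\,d\rho$, started from the rising profile. Because $b$ is 1-Lipschitz, this process solves (1) with an adapted input not exceeding $u$. By Lemma 1 it stays below $I$.

Up to $T_y$ it coincides with $I$. At that moment its profile is falling for all $\Delta\le y/2$. It then performs the mirror image of the same motion with input $u^*=-\eta$, after which the cycle repeats. A cycle has mean displacement $1/B-1/A$ and mean duration $\varphi/B+\varphi^*/A$. The law of large numbers and (13) give

$$v(u)\ge\frac{A-B}{A\varphi+B\varphi^*}\ge\frac{2A}{\beta Q}\,\frac{A-B}{A+B}\ge\frac{2A}{\beta Q}\tanh\frac{\beta(2u-R)}{4A}.$$

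For fixed $Q$ the last expression increases with $A$, and $A\ge1/y$. ∎

## 2. The mobile phase

From now on $A,B,Q$ refer to $\eta=0$, unless a subscript $\eta$ is shown. Let $Q_\infty=\lim_{y\to\infty}Q(y)$.

**Proposition 2.** *Suppose that $\langle\Delta^2\rangle$ and $Q_\infty$ are finite. Fix $Y>0$ and put $\Phi=A(Y)\min_{0\le u\le R(Y)}\varphi(u,Y)>0$. Then, with absolute constants $c,C$,*

$$\frac{c}{\sqrt\beta\,Q_\infty}\le\liminf_{t\to\infty}\frac{E\,D(t)}{\sqrt t}\le\limsup_{t\to\infty}\frac{E\,D(t)}{\sqrt t}\le\frac{C}{\sqrt\Phi}\qquad(u=0), \qquad (17)$$

$$\frac1{Q_\infty}\le\liminf_{u\downarrow0}\frac{v(u)}u\le\limsup_{u\downarrow0}\frac{v(u)}u\le C\sqrt{\beta/\Phi}. \qquad (18)$$

*Proof. Lower bound in (17).* Take $\lambda=1/t$ and $y=\sqrt{2t/\beta}$. By (10), (13) and (14),

$$k(0,y)\le a+\lambda\varphi\le Q_\infty\sqrt{2\beta/t}.$$

From $Ee^{-H_x/t}\ge e^{-kx}$ we get $P(H_x>t)\le2kx$. Choosing $x=1/(4k)$ gives $EM(t)\ge1/(8k)$. By Lemma 1 this bound extends to every initial profile.

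*Upper bound in (17).* Take $\lambda=1/t$ and $y=\sqrt{t/\Phi}$, with $t$ large. Let $\underline g(z)$ be the minimum of $g(\cdot,z)$ over the window. It is nondecreasing in $z$.

Suppose that $\underline g(y)<1/y$. For $z\le y$, a minimizing input then has $g<1/y$ at all scales up to $z$, and so has $h\ge(B-1/y)_+$ at these scales. By (9),

$$\underline g(z)\ge\underline g(Y)+\int_Y^z(B-1/y)_+\,\underline g .$$

Gronwall's inequality gives $\underline g(y)\ge\underline g(Y)A(Y)/(eA(y))$. As $t\to\infty$, we have $\underline g(Y)A(Y)\sim\Phi/t$ by (10), and $yA(y)\to1$ by (14). In either case, therefore, $\underline g(y)\ge1/(3y)$ for large $t$.

Lemma 2 with $u_0=0$ and $u_1=R(y)$ now yields $E\,D(t)^2\le Ct/\Phi$, uniformly over initial profiles.

*Upper bound in (18).* Take $t=1/(\beta u^2)$. The Girsanov density of input $u$ relative to input $0$ on $[0,t]$ has second moment $e^{1/2}$. By the Cauchy-Schwarz inequality, $E\,D(t)\le C\sqrt{t/\Phi}$ also holds with input $u$. Now use (5).

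*Lower bound in (18).* Since $R$ is integrable and decreasing, $yR(y)\to0$. We can thus choose $y=y(u)\to\infty$ with $R(y)/u\to0$ and $uy\to0$. For fixed $Y'$, $Q_\eta(Y')\to Q(Y')$ as $\eta\to0$, by dominated convergence. So (15) and (16) give

$$\liminf_{u\downarrow 0} \frac{v(u)}u\ge \frac1{Q(Y')}-\frac\beta2\int_{Y'}^\infty R .$$

Let $Y'\to\infty$. ∎

Taking $Y=0$ in (15) gives $1/Q_\infty\ge1-\beta\langle\Delta^2\rangle$. This proves the high-noise part of Theorem 2.

## 3. The frozen phase

Informally, the equation $\partial_ya=-aa^*$ describes annihilation between partners. At low noise it develops a sharp front at the center of the window. Below the center $a$ is of order $\beta$, and above it $a$ is very small. The fraction that leaks through the front is about $e^{-c\beta/\gamma(y)}$. The front should survive if this leak is integrable in $y$, which explains the logarithm in the definition of a broad ensemble. We now give the proof.

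In this section $\rho$ is either broad or exponential, and $\beta\ge\beta_0$. We put $Y_*=\infty$ in the broad case. In the exponential case $Y_*=e^{c_*\beta}$, with a small constant $c_*$ chosen below.

### 3.1 Survival of the front.

Let $Z(y)=a(R(y)/2,\,y)$ be the value at the center. By Lemma 3, $a^*\le Z\le a$ below the center and $a\le Z\le a^*$ above it. By (9), $\partial_y(1/a)=a^*/a$. Two consequences follow.

First, follow the input $R(y)/2$ over scales smaller than $y$. It lies below the center there, so

$$1/Z(y)\le1/Z(z)+(y-z)\quad(z<y),\qquad Z(y)\ge1/y . \qquad (19)$$

Second, let $0<d<z$ and $u\ge R(z-d)/2$. This input lies above the center on $[z-d,z]$, so $a(u,z-d/2)\le2/d$. It follows that

$$a(u,z)\le\frac2d\exp\Big(-\int_{z-d/2}^zZ\Big). \qquad (20)$$

**Lemma 5.** *There is $c_0>0$ such that $Z(y)\ge c_0\beta G(y)$ for all $y\le Y_*$.*

*Proof.* We first choose $L(z)$ so that $\gamma\le1/(4L(z))$ on $[z/2,\infty)$. If $\gamma(y)\le K/\log(e+y)$, we take $L(z)=\log(e+z)/(8K)$. In the exponential case $\gamma=1/2$, and we take $L=1/2$.

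By (19) the claim holds for small $y$. Suppose that $y\le Y_*$ is the first scale at which equality occurs, and put

$$\epsilon=Z(y)=c_0\beta G(y),\qquad u=R(y)/2.$$

Define $z_0$ by $G(z_0)=G(y)/4$. Since $1-u=G(y)/2$ and $\psi(z,y)\ge z$, (11) gives $a(u,z_0)\ge\beta G(y)/4$. Hence

$$Z(y)\ge\tfrac14\beta G(y)\,e^{-J},\qquad J=\int_{z_0}^ya\big(R(z)-u,\,z\big)\,dz . \qquad (21)$$

We will show that $J\le J_0$ for large $\beta$, with $J_0$ independent of $c_0$ and $\beta$.

For $z\in[z_0,y)$ put $x=\min(y-z,\,z,\,L(z))$ and $d=x/2$. The bound on $\gamma$ gives

$$R(z-d)-R(z)\le\tfrac x2S(z)e^{1/8}\le xS(z)e^{-1/4}\le R(z)-R(y).$$

Thus the partner $R(z)-u$ is at least $R(z-d)/2$, and (20) applies to it. By concavity, $G\ge G(y)/8$ on $[z_0/2,y]$, so $Z\ge\epsilon/8$ there. The integrand of $J$ is therefore at most

$$F(x)=(4/x)\,e^{-\epsilon x/32}\le F(y-z)+F(z)+F(L(z)).$$

For $y-z\le1/(2\epsilon)$ we use instead that the integrand is at most $Z(z)$, and $Z(z)\le2\epsilon$ by (19). Consequently

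$$J\le1+\int_{1/(2\epsilon)}^\infty F(x)\,dx+\int_{z_0}^\infty F(x)\,dx+\int_0^yF(L(z))\,dz . \qquad (22)$$

The first integral is an absolute constant.

For the second, note that $\epsilon\ge1/y$ and $G(y)\ge G(1)\min(y,1)$. Once $c_0\beta G(1)\ge1$, these imply

$$\epsilon\ge\sqrt{c_0\beta G(1)},\qquad \epsilon\min(y,1)\ge1.$$

Hence $\epsilon z_0\ge\epsilon G(y)/4\ge G(1)/4$, and the second integral is bounded in terms of $\rho$ alone.

In the broad case the third integrand is at most $32K(e+z)^{-\epsilon/(256K)}$. Its integral is at most 1 for large $\beta$. In the exponential case the third integral equals $8ye^{-\epsilon/64}$. This too is at most 1 for large $\beta$, provided that $c_*=c_0G(1)/128$.

Thus $J\le J_0$. With $c_0=e^{-J_0}/8$, (21) gives $Z(y)\ge2\epsilon$, a contradiction. ∎

### 3.2 Growth of the waiting times.

**Lemma 6.** *For $2\le y\le Y_*$ and $0<\lambda\le1$,*

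$$g(R(y)/2,\,y)\ge c\min(\beta,\ \lambda e^{c\beta y}),\qquad \varphi(R(y)/2,\,y)\ge c\,e^{c\beta y}. \qquad (23)$$

*Proof.* Write $\Gamma(y)=g(R(y)/2,y)$. By Lemma 5, $Z\ge\epsilon:=c_0G(1)\beta$ on $[1,Y_*]$.

We first show that $\Gamma(y)\ge c\lambda$ for $y\ge1$. Let $u\in[0,1]$. By (11), $a(u,1/\beta)\ge\beta/(e-1)$. The time $T_{1/\beta}$ is at least the corresponding time for the constant drift $-1$. By scaling, that time is $1/\beta$ times a fixed positive random variable. So

$$g(u,y)\ge g(u,1/\beta)\ge a(u,1/\beta)\,E\big(1-e^{-\lambda T_{1/\beta}}\big)\ge c\lambda .$$

Now let $1+8/\epsilon\le y\le Y_*$ and $u=R(y)/2$, and suppose that $\Gamma(y)<\epsilon/2$. For $z\in[y-4/\epsilon,\,y]$,

$$h(u,z)\ge a(u,z)-g(u,z)\ge Z(z)-\Gamma(y)\ge\epsilon/2.$$

By convexity of $R$, the partner $R(z)-u$ equals $R(z')/2$ for some $z'\in[2z-y,\,z]$. Its value of $g$ at scale $z$ is at least $\Gamma(z')$. Integrating (9) over this range of $z$ gives $\Gamma(y)\ge2\min_{[y-8/\epsilon,\,y]}\Gamma$.

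Thus $\underline\Gamma(y)=\inf_{[y,Y_*]}\Gamma$ satisfies

$$\underline\Gamma(y)\ge\min\big\{\epsilon/2,\ 2\,\underline\Gamma(y-8/\epsilon)\big\}.$$

Iteration proves the first bound in (23). The second follows by dividing by $\lambda$ and letting $\lambda\to0$. ∎

### 3.3 Proof of Theorem 1.

(a) For large $y$ we have $R(y/4)\ge4R(y)$. This is immediate for the exponential law. For a broad law, $\gamma(x)\ge2/x$ for large $x$, so $S(4x)\le S(x)/16$, which integrates to the claim.

Apply Lemma 2 with $u_0=R(y)$, $y'=y/4$ and $u_1=R(y')/2$. If $t=e^{c\beta y}$ with $c$ small enough, Lemma 6 allows $\kappa=c\beta$. This is (4).

(b) For the upper bound, use (4) with $y=x=n$ and the Borel-Cantelli lemma.

For the lower bound, split $[0,t]$ into intervals of length $x=(\log t)/(2\beta)$. On each, independently, the noise term falls by $2x$ with probability $t^{-1/2+o(1)}$. By Borel-Cantelli this happens on some interval for all large integers $t$, almost surely. Since the drift is at most 1, it follows that $D(t)\ge x/2$.

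(c) The upper bound follows from (4) and (5). For the lower bound use (16) with $\eta=0$, together with $Q(y)\le e^{\beta y}$ and $R(y)\ge2e^{-y\sup\gamma}$. ∎

The same proofs give (a) and (c) for the exponential law when $y_0\le y\le Y_*$.

## 4. Narrow ensembles

For a narrow ensemble the front eventually dissolves.

**Lemma 7.** *Let $S>0$ everywhere, $m\ge1$ and $\bar a=\beta+1$. There is an absolute constant $C_1$ with the following property. If $R\le mS$ on $[0,Y_1]$, where $Y_1=e^{C_1\bar am}$, then $A(Y_1)\le1/(4m)$.*

*Proof.* By (11), $a(u,z)\le\bar a$ for $u\ge0$ and $z\ge1$. Suppose that $A(Y_1)>1/(4m)$. Then

$$\Lambda:=\int_1^{Y_1}B=\log\frac{A(1)}{A(Y_1)}\le\log(4m\bar a).$$

Fix $y\in[1,Y_1-m]$ and $u=R(y)/2$. For $z\in[1,y]$ define $z^+$ by $R(z^+)=R(z)-u$. Since $\log R$ decreases at rate at least $1/m$, we have $z^+\le y+m$ and

$$z^+-z\le m\log\frac{R(z)}{R(z)-u}\le m\frac{R(y)}{R(z)}\le me^{(z-y)/m}.$$

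By (9), and by convexity of the exponential,

$$a(R(z^+),z)\le B(z^+)\,e^{\bar a(z^+-z)}\le B(z^+)\big(1+e^{\bar am}e^{(z^+-y)/m}\big). \qquad (24)$$

Also $dz\le dz^+$, because $S$ is nonincreasing. Integrating (24) over $z\in[1,y]$ and using (9) gives

$$\log\frac{a(u,1)}{Z(y)}\le\Lambda+e^{\bar am}U(y),\qquad U(y)=\int_1^{y+m}B(x)\,e^{(x-y)/m}dx .$$

Since $a(u,1)\ge Z(1)\ge1$, we obtain $Z(y)\ge e^{-\Lambda}\big(1-e^{\bar am}U(y)\big)$. By Fubini's theorem, $\int_1^{Y_1-m}U\le em\Lambda$.

On the other hand, the first inequality in (24) at $z=y$ gives $Z(y)\le e^{\bar am}B(y^+)$, where $R(y^+)=R(y)/2$. As $y$ varies, $dy\le2\,dy^+$. Hence $\int_1^{Y_1-m}Z\le2e^{\bar am}\Lambda$.

Combining the two bounds on $Z$,

$$Y_1-m-1\le e^{\bar am}\Lambda\,(em+2e^\Lambda).$$

This is false if $C_1$ is large enough. ∎

**Proof of Theorem 2 for narrow $\rho$.** By (15) and Proposition 2, it is enough to find $Y$ such that

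$$\tfrac12\beta\,Q(Y)\int_Y^\infty R\le\tfrac12 , \qquad (25)$$

for then $\langle\Delta^2\rangle<\infty$ and $Q_\infty\le2Q(Y)$. For bounded support this is trivial.

Otherwise let $Y$ be large, and put $m=\max(1,\sup_{[0,Y]}R/S)=o(\log Y)$. Then $Y_1=Y^{o(1)}$. We have $A-B\le\beta$ at all scales, and $A\le1/(4m)$ beyond $Y_1$. Therefore

$$\log Q(Y)\le\beta Y_1+Y/(4m). \qquad (26)$$

Moreover $R(Y)\le2e^{-Y/m}$. Since $R(x)/S(x)\le x/2$ for $x\ge Y$, we also have $\int_Y^\infty R\le YR(Y)$. The left side of (25) thus tends to zero as $Y\to\infty$. ∎

**Proof of Theorem 3.** Here $R=2e^{-y/2}$ and $m=2$. By (26), condition (25) holds with $Y=8\beta Y_1$. This gives $Q_\infty\le\exp(e^{C\beta})$, and the lower bounds follow from Proposition 2.

For the upper bounds we estimate $\Phi$ at $Y=Y_*$. Let $4\le z\le Y$ and $u\in[R(z)/2,\,R(z)]$. Then $u=R(z')/2$ for some $z'\in[z-2,z]$, so $\varphi(u,z)\ge ce^{c\beta(z-2)}$ by (23).

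Now let $0\le u<R(Y)/2$. For $z\in[Y-1,Y]$ the partner of $u$ is of the kind just considered, and $a(u,z)\ge Z(z)\ge1$. By (9), $\varphi(u,Y)\ge ce^{c\beta(Y-3)}$.

Since $A(Y)\ge1/Y$, we conclude that $\Phi\ge\exp(e^{c\beta})$. Proposition 2 completes the proof. ∎

## 5. Mistuned integrator and bounded widths

Theorem 1(a) allows any adapted input. It therefore covers any change in the model that alters the drift by at most $R(y)$. Two cases are of interest. In both, $\rho$ is broad, $\beta\ge\beta_0$ and $y\ge y_0$.

*Mistuning.* A feedback gain $\alpha\ne1$ adds the term $(\alpha-1)(I+\int b\,d\rho)$ to the drift. Suppose there is no external input, and

$$|\alpha-1|\,(|I(0)|+2y+1)\le R(y).$$

Clip the extra term to $[-R(y),R(y)]$, which has no effect while $D\le2y$, and apply (4). The error stays below $2y$ for a time $e^{c\beta y}$, with probability at least $1-2e^{1-c\beta y}$.

*A largest width.* Replace every full width greater than $y$ by $y$. The drift changes by at most $R(y)/2$, so (4) still holds for $|u(t)|\le R(y)/2$. The truncated ensemble is narrow and eventually diffuses. Nevertheless, the exponent of its holding time grows at least in proportion to the largest width, while the mean and variance of the widths stay bounded.

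## 6. Experimental predictions

Two measurements distinguish the phases of the model. The first is the growth of the fixation error with time, which is diffusive in one phase and logarithmic in the other.

The second is the velocity produced by a weak sustained input. In the frozen phase, Theorem 1(c) gives

$$\log(1/v)\asymp\beta\,R^{-1}(u).$$

This creep law reads out the tail of the width distribution. For the power law with exponent $n$ it becomes $\log(1/v)\asymp\beta u^{-1/(n-1)}$. For the exponential ensemble, $v$ behaves as a power of $u$ with exponent of order $\beta$, down to doubly exponentially small inputs.

## Discussion

Freezing is not evident from the size of the restoring force. That force never exceeds the mean half-width, and the total weight $R(y)$ of the wide neurons may decay faster than any power of $y$. The natural estimate of the barrier, $\langle\Delta^2\rangle/2$, is finite and would predict a positive diffusion constant.

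The proof suggests why this estimate fails. Neurons narrower than $y$ slow the motion on the scale $y$ so much that a very small force from wider neurons decides its direction. This slows the next scale in turn. Meanwhile large inputs are still integrated on the synaptic time scale, since $|v(u)-u|\le1$.

Several ingredients come from earlier work. The sandpile description and the wedge (6) are those of Ref. [1]. Regeneration at the maximum underlies the formulas of Refs. [14, 15], and Pinsky [16] studied the speed of a diffusion whose drift switches at down-crossings. Ref. [12] describes the nested extrema of a prescribed Markov input. Increasing the reversal scale step by step resembles the renormalization of the Sinai walk [18], although there is no quenched disorder here. To our knowledge, the closure (8) and the transition are new.

The results have limits. The noise is shared by all neurons, and independent noise within each neuron is not covered. The population is a continuum, the connectivity is all-to-all, and the range of the stored variable is unbounded. Freezing at infinite times requires unbounded widths, although Section 5 gives a finite version. We have not shown that a single critical noise level separates the two phases, and our constants are not numerically sharp.

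## Conclusion

With noise in the shared current, the tuned sandpile integrator has a mobile phase and, for broad distributions of hysteresis widths, a frozen one. In the frozen phase a translation-invariant memory loses accuracy only logarithmically in time, and has no linear response to weak inputs. Whether this phase exists is decided by the rare neurons with the widest hysteresis.

## Appendix A

Here we prove Proposition 1.

*Preliminaries.* Since the drift is bounded, $T_y$ has exponential tails, $k$ is positive, and $k$ and $\varphi$ are finite. These bounds are locally uniform in $(u,y)$.

Suppose two drifts differ by at most $\delta$ up to a stopping time $\zeta$. By Girsanov's theorem, the relative entropy of the stopped paths is at most $\beta\delta^2E\zeta/4$. By Pinsker's inequality, their total variation distance is

$$O\big(\delta\sqrt{E\zeta}\,\big). \qquad (27)$$

In particular, $h$, $k$ and $\varphi$ are continuous in $u$.

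The strong Markov property at $H_x$ gives

$$E[e^{-\lambda T_y};T_y<H_x]=\frac hk(1-e^{-kx}),\qquad Ee^{-\lambda T_y-\nu M(T_y)}=\frac h{k+\nu}\quad(\nu\ge0), \qquad (28)$$

$$E[1-e^{-\lambda\min(T_y,H_x)}]=\frac gk(1-e^{-kx}),\qquad E\min(T_y,H_x)=\frac\varphi a(1-e^{-ax}). \qquad (29)$$

Clearly $k\ge a$. Dividing by $x$ and letting $x\to0$ gives $h\le a$ and $g\le\lambda\varphi$. Also

$$g\ge aE(1-e^{-\lambda T_y})\ge\lambda\varphi-\lambda^2aET_y^2/2 .$$

This proves (10).

For Brownian motion with constant drift $-f$ and the same noise intensity, $M(T_y)$ is exponential with rate $\psi(\beta f,y)$ [14]. Adding a nondecreasing function to a path reduces its recoil, and so increases both $T_y$ and $M(T_y)$. Comparison with the constant drifts $u-1$ and $u-1+G(y)$ therefore gives (11). It also gives $ET_y\sim\beta y^2/2$ as $y\to0$. Expanding $\psi$ yields (12).

*Increasing the scale.* After $T_y$, wait until the current either falls by a further $\delta$ or returns to its maximum. Let $\zeta$ be the waiting time, and put

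$$q=E[e^{-\lambda\zeta};\text{falls}],\qquad r=E[e^{-\lambda\zeta};\text{returns}].$$

By (6), these numbers do not depend on the past. A return restores the rising profile. Hence the transform $\mathcal L_y=h/(k+\nu)$ in (28) satisfies $\mathcal L_{y+\delta}=\mathcal L_y\,(q+r\mathcal L_{y+\delta})$. Since $\nu$ is arbitrary,

$$h(u,y+\delta)=q\,h(u,y),\qquad k(u,y+\delta)=k(u,y)-r\,h(u,y). \qquad (30)$$

*Computing $q$ and $r$.* Shift the origin so that $I(T_y)=0$. Until $\zeta$ the path stays in $[-\delta,y]$. Feed this path to two families of edges: $p_\Delta$, started from the wedge (6), and $p'_\Delta$, started from the falling profile.

By (2), $0\le p'_\Delta-p_\Delta\le(2\Delta-y)_+$. If $2\Delta\ge y+\delta$, then $p_\Delta$ stays at $y-\Delta$ while $p'_\Delta\ge\Delta-\delta$. Thus

$$R(y+\delta)\le\int(p'_\Delta-p_\Delta)\,d\rho\le R(y).$$

The true drift therefore differs by at most $\delta$ from that of the process started from the falling profile with input $u-R(y)$.

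The mirror image of that process starts from the rising profile with input $u^*$. For it, $\zeta$ is the exit time from $(-y,\delta)$, so

$$\min(T_y,H_\delta)\le\zeta\le\min(T_{y+\delta},H_\delta),$$

$$\{H_\delta<T_y\}\subset\{\text{exit at }\delta\}\subset\{H_\delta<T_{y+\delta}\}.$$

By (29), $E\zeta=O(\delta)$ for this process. By (27), replacing the true process by it changes $q$ and $r$ by $O(\delta^{3/2})$.

These relations, with (7) and (29), show first that $1-q$ and $r$ are $O(\delta)$, locally uniformly. By (30), $h$ and $k$ are then locally Lipschitz in $y$, and hence jointly continuous. Using this continuity in the same relations gives

$$q=1-k^*\delta+o(\delta),\qquad 1-q-r=g^*\delta+o(\delta),$$

so that $r=h^*\delta+o(\delta)$.

Substitution in (30) proves (8) for right derivatives. These are continuous, so (8) holds. The equations for $a$ and $g$ in (9) follow at once. The equation for $\varphi$, and its continuity, follow by dividing the integrated equation for $g$ by $\lambda$ and using (10). ∎
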